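# A SWITCHING PROOF FOR VARIABILITY SENSITIVE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

Studied here is the expected time-average variability of a finite multichain Markov Decision Process (MDP). Baykal-Gürsoy and Ross showed that this criterion admits an ϵ-optimal stationary policy, and an optimal pure policy in the mean-variance case. We give a short, self-contained proof. In an explicit finite family of stationary policies, take one whose values have the largest sum. It cannot be improved by a switch at one state or on one recurrent class, and these two facts make it ϵ-optimal among all policies. No auxiliary MDP and no result from dynamic programming is needed. The particular policy constructed by Baykal-Gürsoy and Ross is covered as well.

## 1. Introduction.

Studied here are MDPs with finitely many states and actions and an arbitrary chain structure. With $R_m$ the reward at epoch $m$, Baykal-Gürsoy and Ross [2] evaluate a policy $\mathbf u$ by its *expected time-average variability*

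$$\nu(\mathbf u)=E_{\mathbf u}\left[\liminf_{n\to\infty}\frac1n\sum_{m=1}^n h\Big(R_m,\frac1n\sum_{l=1}^nR_l\Big)\right],$$

where $h$ is continuous. Their main result, Theorem 2 of [2], gives for each $\epsilon>0$ a stationary policy that is ϵ-optimal among all policies. In the *mean-variance case*, $h(x,y)=x-\lambda(x-y)^2$ with $\lambda>0$, it gives an optimal pure policy.

The proof outlined in [2] has several layers. The state space is partitioned by the theory of Ross and Varadarajan [13], and a communicating MDP is solved on each class by the methods of [12]. The resulting values become the rewards of an intermediate MDP, for which multichain average reward theory supplies an optimal pure policy. That policy is modified, again by [13], and finally joined to the policies for the classes.

Later work has kept the decomposition approach. Baykal-Gürsoy and Gürsoy [1] use it for semi-Markov processes, and Brázdil *et al.* [4] for variance constraints. See [11], [14] for recent versions with the ordinary average reward. Gimbert's theorem [9] on submixing payoffs offers another route to pure optimal policies, but cannot cover a general $h$, for which randomization is needed.

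In this paper one comparison of stationary policies (Lemma 3), used twice, replaces the partition, the restricted and intermediate MDPs, the average reward theory, and the modifying and joining of policies. The probabilistic tools are the strong law of large numbers and the basic facts on finite Markov chains. The argument treats both halves of the theorem together. It applies to any continuous function of the state-action frequencies, and to all initial states at once.

The ingredients have precedents. Lemmas 1 and 2 are known, and are proved here in full. Our first switch is the gain step of Howard's policy iteration [10]. Pairing such a step with a second one, made where the value is constant, is an idea used by Chatterjee and Henzinger [5] for stochastic parity games. Bounding all policies by an excessive function is the method of Dubins and Savage [8]. The contribution is the short proof obtained by combining these ideas.

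In §2 we fix notation, and in §3 we prove the two lemmas on frequencies. In §4 we complete the proof. In §5 we deduce that the specific policy of [2] has the same guarantee. We close in §6 with a summary and a question.

## 2. Preliminaries.

Denote by $\mathscr S$ and $\mathscr A$ the finite state and action spaces, by $p_{xay}$ the law of motion, and by $X_n,A_n$ the state and action at epoch $n$. The reward is $R_n=r(X_n,A_n)$. Policies may randomize and may depend on the whole history. A *stationary* policy $\mathbf f$ takes action $a$ in state $x$ with probability $f(x,a)$, and is *pure* if these probabilities are all 0 or 1. Its transition matrix is $\mathbf P(\mathbf f)$. Inequalities between vectors are componentwise.

Let $Z_n(x,a)$ be the fraction of the first $n$ epochs at which the pair $(x,a)$ is used. For a probability vector $\mathbf z$ on $\mathscr S\times\mathscr A$ put

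$$J(\mathbf z)=\sum_{x,a}h\Big[r(x,a),\sum_{y,b}r(y,b)z(y,b)\Big]z(x,a).$$

The $n$th average in the definition of $\nu$ is exactly $J(Z_n)$. So, for initial state $x$,

$$\nu^x(\mathbf u)=E^x_{\mathbf u}\Big[\liminf_{n\to\infty}J(Z_n)\Big].\tag{1}$$

In the mean-variance case

$$J(\mathbf z)=\sum_{x,a}\big[r(x,a)-\lambda r^2(x,a)\big]z(x,a)+\lambda\Big[\sum_{x,a}r(x,a)z(x,a)\Big]^2,$$

which is convex. From now on $J$ is any continuous function of probability vectors, and $\nu(\mathbf u)$ is the vector with components (1).

Recall that a finite Markov chain almost surely enters a recurrent class, and that every nonempty closed set contains one. Let $\mathscr D$ be a recurrent class of a stationary policy $\mathbf f$. It carries a unique invariant distribution $\pi$, which is positive on $\mathscr D$. Call $z(x,a)=\pi(x)f(x,a)$ the *equilibrium* of $\mathbf f$ on $\mathscr D$. It satisfies the balance equations

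$$\sum_{x,a}z(x,a)p_{xay}=\sum_a z(y,a),\qquad y\in\mathscr S.\tag{2}$$

By the ergodic theorem, $Z_n\to\mathbf z$ almost surely on the event that $\mathscr D$ is entered. Thus $\nu^x(\mathbf f)$ is the expected value of $J$ at the equilibrium of the class entered, and

$$\nu(\mathbf f)=\mathbf P(\mathbf f)\nu(\mathbf f),\qquad \nu^x(\mathbf f)=J(\mathbf z)\quad\text{for }x\in\mathscr D.\tag{3}$$

We shall also use the *minimum principle*: if $d\geq\mathbf P(\mathbf f)d$, then $d$ is constant on each recurrent class of $\mathbf f$ and attains its minimum on one of them. Indeed, within any nonempty closed set, the states where $d$ is least again form a closed set. Apply this to each recurrent class and to $\mathscr S$.

## 3. Sample paths and frequencies.

Among the sets that are a recurrent class of some stationary policy, let $\mathscr C_1,\dots,\mathscr C_I$ be the maximal ones. These are the strongly communicating classes of [13]. Let $T_i$ be the polytope of probability vectors that satisfy (2) and vanish off $\mathscr C_i\times\mathscr A$. By (2) for $y\notin\mathscr C_i$, these vectors in fact vanish off

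$$\mathscr F_i=\{(x,a):x\in\mathscr C_i,\ p_{xay}=0\text{ for all }y\notin\mathscr C_i\}.$$

Call $\mathbf z\in T_i$ *positive* if it is positive on all of $\mathscr F_i$.

Suppose that a stationary policy uses on $\mathscr C_i$ exactly the pairs in $\mathscr F_i$. It keeps $\mathscr C_i$ closed, and it allows there every transition of any policy having $\mathscr C_i$ as a recurrent class. So $\mathscr C_i$ is one of its recurrent classes, and its equilibrium there is a positive point of $T_i$. In particular we may define

$$t_i=\max_{\mathbf z\in T_i}J(\mathbf z),$$

which is the value of Program $T_i$ in [2].

The first lemma is essentially in [2], [12], [13]. Its proof combines the end component argument of de Alfaro [6] with a classical way of generating transitions (see [3]).

**LEMMA 1.** *Under any policy and initial state, almost surely there is an $i$ such that $X_n\in\mathscr C_i$ for all large $n$ and $\limsup_n J(Z_n)\le t_i$.*

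**PROOF.** Attach to each pair $(x,a)$, independently, an i.i.d. sequence of states with law $p_{xa\cdot}$. Generate the process by letting the $k$th use of a pair lead to the $k$th term of its sequence. Let $N_n(x,a,y)$ count the epochs $m\le n$ with $(X_m,A_m,X_{m+1})=(x,a,y)$. By the strong law, almost surely

$$\frac{N_n(x,a,y)}{nZ_n(x,a)}\to p_{xay}\tag{4}$$

for all $y$ and all $(x,a)$ in the set $\mathscr E$ of pairs used infinitely often. Fix a path on which this holds and no transition of probability zero occurs.

Let $\mathscr L$ be the set of states visited infinitely often, and consider a stationary policy that uses on $\mathscr L$ exactly the pairs in $\mathscr E$. By (4), $\mathscr L$ is closed under this policy. It is also irreducible, since the path eventually uses only pairs in $\mathscr E$ and still visits every state of $\mathscr L$ infinitely often. Hence $\mathscr L\subseteq\mathscr C_i$ for some $i$.

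The number of arrivals $\sum_{x,a}N_n(x,a,y)$ at $y$ differs by at most one from the number of visits $n\sum_aZ_n(y,a)$. Pairs outside $\mathscr E$ contribute a bounded amount to both. Dividing by $n$ and using (4), we see that every limit point of $\{Z_n\}$ satisfies (2) and vanishes off $\mathscr E$, and so lies in $T_i$. Compactness and the continuity of $J$ give the bound. □

The second lemma is standard in the linear programming theory of MDPs (see [7], [12]).

**LEMMA 2.** *Let $\mathbf z$ be a positive point or an extreme point of $T_i$. Then $\mathbf z$ is the equilibrium of a stationary policy on a recurrent class $\mathscr D\subseteq\mathscr C_i$. For an extreme point the policy can be taken pure.*

**PROOF.** Let $\pi(x)=\sum_a z(x,a)$. If $\mathbf z$ is positive, put $f(x,a)=z(x,a)/\pi(x)$ on $\mathscr C_i$. This uses exactly the pairs in $\mathscr F_i$, so $\mathscr C_i$ is a recurrent class. By (2), $\pi$ is its invariant distribution.

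If $\mathbf z$ is extreme, take a pure policy that chooses an action with $z(x,a)>0$ whenever $\pi(x)>0$. By (2) the support of $\pi$ is closed under this policy, so it contains a recurrent class. The equilibrium $\mathbf w$ on that class lies in $T_i$ and vanishes wherever $\mathbf z$ does. Therefore $\mathbf z\pm\theta(\mathbf z-\mathbf w)\in T_i$ for small $\theta>0$, which forces $\mathbf w=\mathbf z$. □

## 4. Multichain MDPs.

We begin with a condition under which a change of policy does no harm.

**LEMMA 3.** *Let $\mathbf f,\mathbf f'$ be stationary, let $v=\nu(\mathbf f)$, and suppose that $\mathbf P(\mathbf f')v\ge v$. Suppose also that at each state $x$ where the policies differ, either $(\mathbf P(\mathbf f')v)(x)>v(x)$ or $\nu^x(\mathbf f')\ge v(x)$. Then $\nu(\mathbf f')\ge v$.*

**PROOF.** Put $d=\nu(\mathbf f')-v$. By (3),

$$d-\mathbf P(\mathbf f')d=\mathbf P(\mathbf f')v-v\ge0.$$

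So $d$ equals its minimum throughout some recurrent class $\mathscr D$ of $\mathbf f'$. The left side vanishes on $\mathscr D$, and hence $\mathbf P(\mathbf f')v=v$ there. If the policies differ at a state of $\mathscr D$, the hypothesis now gives $d\geq0$ at that state. If they agree on $\mathscr D$, it is a recurrent class of both, with the same equilibrium, and $d=0$ there. In either case $\min d\ge0$. □

Now fix $\epsilon>0$ and choose $\mathbf z_i\in T_i$ for each $i$ as follows.

- In general, take a positive point with $J(\mathbf z_i)>t_i-\epsilon$. One is obtained by moving a maximizer slightly toward any positive point.
- If $J$ is convex, take instead an extreme point with $J(\mathbf z_i)=t_i$.

Put $\delta=\max_i[t_i-J(\mathbf z_i)]$. Then $\delta<\epsilon$, and $\delta=0$ in the convex case. By Lemma 2, $\mathbf z_i$ is the equilibrium of a stationary policy $\mathbf f_i$ on a recurrent class $\mathscr D_i\subseteq\mathscr C_i$, with $\mathbf f_i$ pure in the convex case.

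Let $\Pi$ be the set of stationary policies that, in each state $x$, either take a single action or use one of the distributions $f_1(x,\cdot),\dots,f_I(x,\cdot)$. This set is finite, and in the convex case it is the set of pure policies. Let $\hat{\mathbf f}$ be any maximizer of $\sum_x\nu^x(\mathbf f)$ over $\Pi$.

**THEOREM 1.** *For every policy $\mathbf u$ and every initial state $x$,*

$$\nu^x(\mathbf u)\le E^x_{\mathbf u}\Big[\limsup_{n\to\infty}J(Z_n)\Big]\le\nu^x(\hat{\mathbf f})+\delta.$$

*Thus $\hat{\mathbf f}$ is stationary and ϵ-optimal. If $J$ is convex, and in particular in the mean-variance case, it is pure and optimal.*

**PROOF.** Let $v=\nu(\hat{\mathbf f})$. By maximality, any $\mathbf f'\in\Pi$ with $\nu(\mathbf f')\ge v$ has $\nu(\mathbf f')=v$.

*Step 1: switching one state.* We claim that

$$\sum_y p_{xay}v(y)\le v(x)\qquad\text{for all }x,a.\tag{5}$$

If this fails at $(x,a)$, let $\mathbf f'\in\Pi$ take action $a$ at $x$ and follow $\hat{\mathbf f}$ elsewhere. Then $\mathbf P(\mathbf f')v\ge v$, strictly at $x$. Lemma 3 and maximality give $\nu(\mathbf f')=v$. But then $\mathbf P(\mathbf f')v=v$ by (3), a contradiction.

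By (5), $v\ge\mathbf P(\mathbf f)v$ for every stationary $\mathbf f$. The minimum principle shows that $v$ has a constant value $v_i$ on each $\mathscr C_i$.

*Step 2: switching one class.* We claim that

$$J(\mathbf z_i)\le v_i\qquad\text{for all }i.\tag{6}$$

If this fails for $i$, let $\mathbf f'\in\Pi$ follow $\mathbf f_i$ on $\mathscr D_i$ and $\hat{\mathbf f}$ elsewhere. Since $v$ is constant on $\mathscr D_i$, which is closed under $\mathbf f'$, we have $\mathbf P(\mathbf f')v=v$. On $\mathscr D_i$ we have $\nu(\mathbf f')=J(\mathbf z_i)>v_i$. Lemma 3 gives $\nu(\mathbf f')\ge v$, strictly on $\mathscr D_i$, contradicting maximality.

*Step 3: arbitrary policies.* By (5), $E^x_{\mathbf u}[v(X_n)]$ is nonincreasing in $n$. By Lemma 1 and (6), almost surely $v(X_n)$ is eventually equal to some $v_i$, and

$$\limsup_nJ(Z_n)\le t_i\le v_i+\delta=\lim_n v(X_n)+\delta.$$

By bounded convergence, the expectation of the right side is at most $v(x)+\delta$. □

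**4.1. Computational considerations.** There is no need to enumerate $\Pi$. Once the $\mathbf z_i$ are known, start with any $\mathbf f\in\Pi$ and repeat the following.

1. Compute $v=\nu(\mathbf f)$ from (3).
2. If (5) fails, make the switch of Step 1. Otherwise, if (6) fails, make the switch of Step 2. If both hold, stop.

By the proof above, each switch raises some component of $v$ and lowers none. The procedure therefore stops, and Step 3 applies to the final policy.

## 5. The decomposition policy.

Theorem 2 of [2] is stated for a particular policy $\mathbf f^*$. We recall its construction and verify it too.

The points $\mathbf z_i$ used in [2] are among those allowed in §4. In the mean-variance case they are optimal extreme points. Otherwise $\mathbf z_i$ maximizes $J$ over $T_i$ subject to $\mathbf z\ge\eta$ on $\mathscr F_i$, with $\eta>0$ small. This point is positive. It satisfies $J(\mathbf z_i)>t_i-\epsilon$ once $\eta$ is so small that some fixed positive point with that property is feasible.

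On $\mathscr D_i$ the policy $\mathbf f_i$ is determined by $\mathbf z_i$. At each state of $\mathscr C_i\setminus\mathscr D_i$ let it take a single action, allowed by $\mathscr F_i$, in such a way that $\mathscr D_i$ is reached. The first action of a shortest path to $\mathscr D_i$ through pairs of $\mathscr F_i$ will do. Then $\mathscr C_i$ is closed under $\mathbf f_i$, and

$$\nu^x(\mathbf f_i)=J(\mathbf z_i)\ge t_i-\delta,\qquad x\in\mathscr C_i.\tag{7}$$

The classes $\mathscr C_i$ are disjoint. For if $\mathscr C_i$ meets $\mathscr C_j$, their union is a recurrent class of a policy using there exactly the pairs in $\mathscr F_i\cup\mathscr F_j$, so $i=j$ by maximality. Let $\tau=t_i$ on $\mathscr C_i$ and $\tau=0$ outside the classes. The intermediate MDP of [2] has the criterion

$$\beta^x(\mathbf u)=\liminf_{n\to\infty}\frac1n\sum_{m=1}^nE^x_{\mathbf u}[\tau(X_m)].$$

By Lemma 1, $\tau(X_n)$ is almost surely eventually constant, and

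$$\beta^x(\mathbf u)=E^x_{\mathbf u}\big[\lim_n\tau(X_n)\big]\ge\nu^x(\mathbf u).\tag{8}$$

Hence $\beta$ is the criterion (1) for the linear function $\sum_{x,a}\tau(x)z(x,a)$. By Theorem 1, some pure policy is optimal for $\beta$ from every state. Let $\mathbf g^*$ be any such policy, and let $H$ be the set of $i$ for which $\mathscr C_i$ contains a recurrent class of $\mathbf g^*$. The policy $\mathbf f^*$ follows $\mathbf f_i$ on $\mathscr C_i$ for $i\in H$, and follows $\mathbf g^*$ elsewhere. (In [2], $\mathbf g^*$ is first altered to make these classes closed. Since $\mathbf f^*$ overwrites $\mathbf g^*$ on them, the alteration can be omitted.)

**THEOREM 2.** *For every policy $\mathbf u$ we have $\nu(\mathbf u)\le\nu(\mathbf f^*)+\delta$. Thus $\mathbf f^*$ is ϵ-optimal, and in the mean-variance case it is pure and optimal.*

**PROOF.** Let $b=\beta(\mathbf g^*)$ and $\mathscr K=\bigcup_{i\in H}\mathscr C_i$. Since $\mathbf g^*$ maximizes $\sum_x\beta^x$ over pure policies, Step 1 shows that $b$ is constant on each $\mathscr C_i$. For $i\in H$ the constant is $t_i$, by (3). These classes are closed under $\mathbf f^*$, and $\mathbf f^*=\mathbf g^*$ off $\mathscr K$, so $\mathbf P(\mathbf f^*)b=b$.

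Therefore $d=\nu(\mathbf f^*)-b$ satisfies $d=\mathbf P(\mathbf f^*)d$, and $d\ge-\delta$ on $\mathscr K$ by (7). Every recurrent class of $\mathbf f^*$ meets $\mathscr K$, for otherwise it would be a recurrent class of $\mathbf g^*$, and all of those lie in $\mathscr K$. The minimum principle gives $d\ge-\delta$ everywhere. By (8),

$$\nu(\mathbf u)\le\beta(\mathbf u)\le b\le\nu(\mathbf f^*)+\delta.$$

In the mean-variance case $\delta=0$, and $\mathbf g^*$ and the $\mathbf f_i$ are pure. □

The communicating case, Theorem 1 of [2], also concerns a second criterion, which in our notation is $\kappa(\mathbf u)=\liminf_nJ(E_{\mathbf u}[Z_n])$. In that case $\mathscr C_1=\mathscr S$. The vector $E_{\mathbf u}[Z_n]$ satisfies each equation in (2) to within $1/n$, so its limit points lie in $T_1$ and $\kappa(\mathbf u)\le t_1$. Under $\mathbf f_1$ we have $Z_n\to\mathbf z_1$ almost surely, so both criteria equal $J(\mathbf z_1)\ge t_1-\delta$. Thus $\mathbf f_1$ is within $\delta$ of optimal for both.

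## 6. Conclusion.

A stationary policy is within $\delta$ of optimal as soon as its value vector satisfies (5) and (6), and a failure of either inequality exhibits a better policy in the same finite family. Together with two elementary lemmas on frequencies, this proves the theorem of Baykal-Gürsoy and Ross. The mean-variance form of $h$ enters only through the convexity of $J$.

We leave one question. The only bound given here for the number of switches in §4.1 is the size of $\Pi$. Is there a simple rule for choosing them under which polynomially many suffice?

## References

[1] Baykal-Gürsoy, M. and Gürsoy, K. (2007). Semi-Markov Decision Processes: Nonstandard Criteria. *Probab. Engrg. Inform. Sci.* **21** 635–657.

[2] Baykal-Gürsoy, M. and Ross, K. W. (1992). Variability Sensitive Markov Decision Processes. *Math. Oper. Res.* **17** 558–571.

[3] Billingsley, P. (1961). Statistical Methods in Markov Chains. *Ann. Math. Statist.* **32** 12–40.

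[4] Brázdil, T., Chatterjee, K., Forejt, V. and Kučera, A. (2013). Trading Performance for Stability in Markov Decision Processes. arXiv:1305.4103.

[5] Chatterjee, K. and Henzinger, T. A. (2006). Strategy Improvement and Randomized Subexponential Algorithms for Stochastic Parity Games. *Proc. STACS 2006*. Springer, Berlin.

[6] de Alfaro, L. (1997). Formal Verification of Probabilistic Systems. PhD thesis, Stanford University, Stanford, CA.

[7] Denardo, E. V. (1970). On Linear Programming in a Markov Decision Problem. *Management Sci.* **16** 281–288.

[8] Dubins, L. E. and Savage, L. J. (1965). *How to Gamble If You Must.* McGraw-Hill, New York.

[9] Gimbert, H. (2007). Pure Stationary Optimal Strategies in Markov Decision Processes. *Proc. STACS 2007*. Springer, Berlin.

[10] Howard, R. A. (1960). *Dynamic Programming and Markov Processes.* MIT Press, Cambridge, MA.

[11] Křetínský, J. and Meggendorfer, T. (2017). Efficient Strategy Iteration for Mean Payoff in Markov Decision Processes. arXiv:1707.01859.

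[12] Ross, K. W. and Varadarajan, R. (1989). Markov Decision Processes with Sample Path Constraints: The Communicating Case. *Oper. Res.* **37** 780–790.

[13] Ross, K. W. and Varadarajan, R. (1991). Multichain Markov Decision Processes with a Sample Path Constraint: A Decomposition Approach. *Math. Oper. Res.* **16** 195–207.

[14] Yu, H. and Heidt, I. (2026). Average-Reward Reinforcement Learning for Multichain MDPs: A Hierarchical Decomposition Approach. arXiv:2610.10326.
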